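# Skip Context Tree Switching Has the Optimal Exponent Among Non-Adaptive Context Mixers

Claude

*Autonomous unpublished manuscript*

## Abstract

Skip Context Tree Switching learns $K$-skip prediction suffix trees of depth $D$ by looking up $\Theta(D^{2K+1})$ contexts per symbol. We prove that, for each fixed $K\ge1$, this exponent is optimal among non-adaptive context mixers. These predictors look up all matching wildcard contexts in a dictionary drawn from a bounded catalogue. They may use any mixing rule, hash their tables at random, and retrain periodically at no cost. Suppose that table cells have at most $D^2$ bits, at most $n^2$ cells are in use, and the horizon $n$ lies between a large polynomial in $D$ and $2^D$. Then the number of lookups needed for regret $\sqrt n$ against trees of a fixed polynomial size is $(D/\log n)^{2K+1}$, up to a factor $O(\log D)$. This result needs no complexity assumption. For arbitrary deterministic predictors with logarithmic regret, we show that worst-case time $D^{K-\varepsilon}$ per symbol would refute the planted orthogonal vectors conjecture.

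## 1. Introduction

Many sequence predictors store statistics for a collection of contexts, look up the contexts that match the last $D$ symbols, and combine what they find. Context Tree Weighting (Willems et al., 1995) and Context Tree Switching (Veness et al., 2012) look up $D+1$ contexts per symbol. The class III algorithm of Willems et al. (1996) looks up $2^D$. Between them lies Skip Context Tree Switching (SkipCTS, Bellemare et al., 2014), which uses $\Theta(D^{2K+1})$ lookups to learn trees that may ignore $K$ stretches of the past.

The exponent $2K+1$ counts the free endpoints of a context with $K$ gaps. It is not obvious that they must all be enumerated. A better mixing rule might reconstruct the right statistic from several imperfect contexts. A predictor might also carry information forward from earlier steps, or learn which wildcard patterns are worth keeping.

We show that these devices do not lower the exponent within the class of *non-adaptive context mixers*. Such a predictor looks up at most $q$ contexts per step in a table of $S$ cells of $W$ bits each, and processes them arbitrarily. Every $4D$ steps it may rebuild its table from the whole history, and choose anew among $2^W$ ways of selecting contexts. Between these retrainings, the contents of the table do not influence which contexts it looks up. Theorem 1 shows that if

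$$q\le \frac{c_K}{\log (DW)}\left(\frac{D}{\log (DWS)}\right)^{2K+1},$$

then the predictor has regret at least $\lfloor n/4D\rfloor$ against some $K$-skip tree of size polynomial in $DW$. Against the same tree, the regret of SkipCTS is logarithmic in $n$. Theorem 2 gives a nearly matching algorithm, which rounds the endpoints of each context to a grid.

For deterministic predictors outside this class, Theorem 3 gives a conditional lower bound with the smaller exponent $K$.

## 2. Background

Sequences are binary, logarithms are base two, and $[m]:=\{1,\dots,m\}$. We set $x_t:=0$ for $t\le0$ and call $z_t:=(x_{t-1},\dots,x_{t-D})$ the *window* at step $t$. Throughout, $K\ge1$ is fixed, $d:=2K+1$, and $D\ge2$. Implicit constants may depend on $K$.

The regret of a predictor $\rho$ against a source $\mu$ on $x_{1:n}$ is $\log\mu(x_{1:n})-\log\rho(x_{1:n})$. When $x_{1:n}$ is drawn from $\mu$, its expectation is

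$$\sum_{t=1}^n \mathbb E\,\mathrm{KL}\big(\mu(\cdot\mid x_{<t})\,\big\|\,\rho(\cdot\mid x_{<t})\big), \tag{1}$$

a sum of nonnegative terms.

### 2.1. Skip Prediction Suffix Trees

A *$K$-skip tree* is a binary decision tree on the window. Each of its paths reads lags $0<i_1<i_2<\dots\le D$, with $i_j>i_{j-1}+1$ for at most $K$ indices $j$, where $i_0:=0$. These trees are the prunings of the SkipCTS context tree. Placing a Bernoulli parameter at each leaf gives a *$K$-skip source*.

The KT estimator (Krichevsky & Trofimov, 1981) has regret at most $\frac12\log n+1$ against every Bernoulli source. Theorem 1 of Bellemare et al. (2014) implies that SkipCTS loses at most $s\log n+s\log(8D)$ more than any $s$-leaf $K$-skip tree with KT estimators at its leaves. Its regret against $s$-leaf $K$-skip sources is therefore $O(s\log(nD))$.

### 2.2. Non-Adaptive Context Mixers

A *context* is a string $c\in\{0,1,\star\}^D$, with any number of wildcard runs. It *matches* a window $z$ if $c_i\in\{z_i,\star\}$ for every $i$.

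**Definition 1.** A *dictionary of width $q$* is a set of contexts such that each $z\in\{0,1\}^D$ is matched by at most $q$ of them. A *schedule* is a sequence $(\mathcal F_t)_{t\ge1}$ of such dictionaries.

**Definition 2.** Let $q,W,S$ be positive integers. A non-adaptive context mixer with these parameters, or *$(q,W,S)$-mixer*, has a catalogue of at most $2^W$ schedules of width $q$. One schedule is current. The mixer also has a table of $W$-bit cells, of one of two kinds.

- *Direct:* every context has its own cell, and at most $S$ cells are non-blank at any time up to the horizon.
- *Hashed:* there are $S$ cells, and context $c$ uses cell $h(c)$, where $h$ is a uniformly random function.

At step $t$ the mixer reads the cells of all contexts in the current $\mathcal F_t$ that match $z_t$. Its forecast is an arbitrary function of $t$, $z_t$, the current schedule, and the addresses and contents of these cells. It then overwrites these cells with an arbitrary function of the same data and $x_t$.

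Before each step $t\equiv1\pmod{4D}$ the mixer may *retrain*: it chooses the current schedule and the entire table as an arbitrary function of $x_{<t}$ and $h$. A randomized mixer is a distribution over mixers.

Finite-precision implementations of the four algorithms in Section 1 are direct mixers with $S\le nq$. Bounded-order back-off models and neural networks fed with embeddings of the matching contexts are mixers too. Global weights and recurrent state can be kept in the cell of the all-wildcard context. If $W\ge qD$, the catalogue can contain every choice of $q$ sets of lags to read, so the mixer can learn these sets from data.

## 3. The Width Needed to Learn Skip Trees

The idea of the lower bound is to place informative bits at each of the $2K+1$ free endpoints of a context, with noise just beyond them. A context that stops short of an endpoint is shared by too many situations for its cell to describe them. A context that overshoots by much more than $\log S$ bits is one for which the table is unprepared. Each context therefore serves few choices of endpoints.

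Fix a $(q,W,S)$-mixer that is deterministic apart from $h$, and put

$$\delta:=\tfrac1{100},\qquad a:=\lceil\log(10^5D^{d+1}W)\rceil,\qquad \beta:=2a+\lceil\log S\rceil .$$

Until Theorem 1 we assume that

$$18\,a\,q\left(\frac{36\,d\,\beta}{D}\right)^{d}\le\delta. \tag{2}$$

In particular $q\le D^d$ and $D\ge36da$.

### 3.1. Record Sources

Our sources emit a sequence of *records*, each made of *blocks*. A block carries an $a$-bit *type*, its $a$-bit index within the record, and a $2a$-bit *payload*, in that order. These bits $b_1,\dots,b_{4a}$ are written as

$$11\;0b_1\;0b_2\cdots0b_{4a}\;0 .$$

A block thus has length $\ell:=8a+3\le9a$, and $11$ occurs only at the start of a block.

Let $M:=\lceil D/(2d\ell)\rceil$. A record consists of $d$ *lanes* of $M$ blocks, a *tag* block, and a *label* block. Write $(e,j)$ for block $j$ of lane $e$. Listed **backwards in time**, the blocks are

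$$\text{label},\ \text{tag},\ \underbrace{(1,1)\dots(1,M)}_{\text{lane }1},\ \underbrace{(2,M)\dots(2,1)}_{\text{lane }2},\ \underbrace{(3,1)\dots(3,M)}_{\text{lane }3},\ \dots,\ \underbrace{(d,1)\dots(d,M)}_{\text{lane }d}.$$

Since $D\ge4d\ell$ and $d\ge3$, a record has length $(dM+2)\ell\le D/2+(d+2)\ell\le D$.

Let $N:=2^{2a(d+1)}$. A source is specified by a function $g$ from the $N$ strings of length $2a(d+1)$ to $\{0,1\}$, and by $\theta=(p^v,r^v)_{v\in\{0,1\}^a}$. Here $p^v\in[M]^d$ is a *shape*, and the *template* $r^v$ gives a payload for every block $(e,j)$. Records are generated independently as follows.

1. Draw a uniform type $v$, which is used in every block of the record.
2. For $j<p^v_e$, copy the payload of $(e,j)$ from $r^v$.
3. Draw uniform payloads for the blocks $(e,p_e^v)$ and for the tag. Together they form the *key* $\kappa$.
4. Draw uniform payloads for the blocks $(e,j)$ with $j>p^v_e$. Together they form the *noise* $\nu$.
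5. The payload of the label block is the *label* $g(\kappa)$, followed by zeros.

**Lemma 1.** *For all $\theta$ and $g$, this process is a $K$-skip source with at most $2^{2\ell}ND$ leaves.*

*Proof.* The tree first reads the last $2\ell$ symbols. If $t>\ell$, they contain the most recent complete block, whose location and index determine the position of $x_t$ in its record. If $t\le\ell$, they contain no complete block, and the position is determined by the earliest $1$ or by its absence.

If $x_t$ precedes the end of the record's first type field, its position determines its conditional law. Otherwise the type is also visible in the last $2\ell$ symbols. Position and type determine the conditional law of every symbol except the label.

When $x_t$ is the label, the symbols read so far lie in the label block, the tag block and block $(1,1)$. The tree goes on to read the blocks $(e,j)$ with $j\le p_e^v$, in order of increasing lag. It stops early, at a leaf with an arbitrary parameter, if a non-key symbol differs from its prescribed value. Otherwise it has read $\kappa$, and it emits $g(\kappa)$. This subtree has at most $N$ complete paths, and so at most $ND$ leaves.

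For each $i\in[K]$, the unread blocks of lanes $2i-1$ and $2i$ are contiguous. The unread blocks of lane $d$ lie beyond the last lag read. Each path therefore skips at most $K$ times. □

From now on, $g$ and all shapes and templates are independent and uniformly random.

### 3.2. Regret Analysis

Fix a record that lies within one retraining period. Let $F$, $\omega$ and $Z$ be the current schedule, the window and the table just before its first step. We sort the lookups made during this record into three kinds. Lemma 2 shows that the first kind rarely occurs. Lemmas 3 and 4 show that the table is unprepared for the second. Lemma 5 shows that the third carries too little information.

**Definition 3.** Let $t$ be a step of the record, up to and including the step that predicts the label. A pair $(t,c)$ *pins* the positions $t-i$ with $c_i\ne\star$. It is

- *noisy* if it pins more than $\beta$ noise bits of the record;
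- *blurred* if it leaves at least $a$ key bits of the record unpinned;
- *sharp* if it is neither noisy nor blurred.

The pair is a *probe* if $c\in\mathcal F_t$ and $c$ matches $z_t$.

There are at most $Dq$ probes. They are determined by $F$, $\omega$, $v$ and the lane and tag payloads.

**Lemma 2.** *The record has a sharp probe with probability at most $3\delta$.*

*Proof.* First treat $F$ and $\omega$ as fixed. Let $\phi_v$ be the probability, given $\theta$, that a record of type $v$ has a sharp probe. It depends only on $(p^v,r^v)$. Because $r^v$ is uniform, the lane and tag payloads are uniform and independent of $p^v$. To bound $\mathbb E\phi_v$ we may therefore fix these payloads, and with them the probes, and then draw $p^v$.

A sharp probe pins more than $a$ bits of every key payload. In particular it pins a bit of the tag, so it occurs in the last $2\ell$ steps up to the label. This leaves at most $2\ell q$ candidates.

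Fix a candidate and a lane $e$. Call $j$ *eligible* if the candidate pins more than $a$ payload bits of $(e,j)$, and at most $\beta$ payload bits in the blocks $(e,j')$ with $j'>j$. Applying the second condition to the smallest eligible index shows that at most $1+\beta/a\le2\beta/a$ indices are eligible. The candidate is sharp only if $p^v_e$ is eligible in every lane. Using $M\ge D/(18da)$ and (2),

$$\mathbb E\phi_v\le2\ell q\left(\frac{2\beta}{aM}\right)^d\le\delta .$$

The variables $\phi_v\in[0,1]$ are independent. By Hoeffding's inequality, their average exceeds $2\delta$ with probability at most $\exp(-2\delta^22^a)\le e^{-20DW}$. There are at most $2^{W+D}$ pairs $(F,\omega)$. So, except with probability $\delta$ over $\theta$, the average is at most $2\delta$ for all pairs at once. Given $\theta$, the type and payloads of the record are independent of the actual $(F,\omega)$, and the claim follows. □

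Let $\eta:=\delta^2/(2SW)$. For a direct table, call a context *familiar* if its cell in $Z$ is non-blank. For a hashed table, call it familiar if, given $(\theta,F,\omega)$, it occurs in a probe with probability greater than $\eta$. In both cases at most $Dq/\eta$ contexts are familiar.

**Lemma 3.** *The probability that some noisy probe has a familiar context is at most $\delta$.*

*Proof.* Condition on $\theta$, $v$, $F$, $\omega$ and $Z$. This determines the familiar contexts and the noisy pairs, and leaves the noise uniform. Each noisy pair is then a probe with probability at most $2^{-\beta}$. A union bound over steps and familiar contexts gives

$$D\cdot\frac{Dq}{\eta}\cdot2^{-\beta}\le\frac{2\cdot10^4D^2qSW}{10^{10}D^{2d+2}W^2S}\le\delta. \qquad\square$$

In a hashed table, unfamiliar contexts can reach non-blank cells, and retraining knows which cells they reach. The next lemma shows that their addresses may as well be drawn afresh. It follows the presampling idea of Unruh (2007), and uses the chain-rule argument behind Shearer's inequality.

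Let $f_1,\dots,f_{Dq}$ be uniform addresses, independent of each other and of everything else. In the *modified experiment*, the distinct unfamiliar contexts probed during the record receive the addresses $f_1,f_2,\dots$ in order of first appearance, with ties broken lexicographically. Nothing else changes.

**Lemma 4.** *For a hashed table, the joint law of the label and its forecast changes by at most $\delta$ in total variation in the modified experiment.*

*Proof.* Let $G$ consist of $\theta$, $g$ and the symbols before the record, and let $\Sigma:=(F,Z)$. The function $h$ is independent of $G$, and $\Sigma$ takes at most $2^{2SW}$ values. The law of $h$ given $(G,\Sigma)$ therefore has expected divergence $I(h;\Sigma\mid G)\le2SW$ from the uniform law.

Condition also on the addresses of the familiar contexts, and let $P$ be the conditional law of the remaining addresses. By the chain rule, $\mathbb E\,\mathrm{KL}(P\|\mathrm{Unif})\le2SW$. Order the unfamiliar contexts arbitrarily and put

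$$\Delta_c:=\log S-H_P\big(h(c)\mid (h(c'))_{c'<c}\big)\ge0 .$$

Then $\mathrm{KL}(P\|\mathrm{Unif})=\sum_c\Delta_c$. Since conditioning reduces entropy, the marginal of $P$ on any set $Q$ satisfies $\mathrm{KL}(P_Q\|\mathrm{Unif})\le\sum_{c\in Q}\Delta_c$.

Take $Q$ to be the set of unfamiliar contexts probed. Given $G$, the record is independent of $h$. Under our conditioning, each unfamiliar context thus belongs to $Q$ with probability at most $\eta$, and revealing the record does not change $P$. Hence

$$\mathbb E\,\mathrm{KL}(P_Q\|\mathrm{Unif})\le2SW\eta=\delta^2 .$$

The label and its forecast are determined by $G$, $\Sigma$, the familiar addresses, the record, and the addresses of $Q$. The two experiments differ only in whether the last of these has law $P_Q$ or is uniform. Pinsker's and Jensen's inequalities complete the proof. □

**Lemma 5.** *The mixer's expected logarithmic loss on the label is at least $1/3$.*

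*Proof.* Hold $\theta,F,\omega,v,\nu$ fixed and let the key range over its $N$ values. This produces at most $NDq$ pairs of a key and a probe. A blurred probe occurs for at least $2^a$ keys, because changing its unpinned key bits preserves the match. So the set $\mathcal B$ of contexts that occur in a blurred probe for some key satisfies

$$|\mathcal B|\le N2^{-a}Dq .$$

Let $Y$ list $F$, $\omega$, and the contents in $Z$ of the cells of $\mathcal B$. For a hashed table, let it also list the contents in $Z$ of cells $f_1,\dots,f_{Dq}$. Since $DqW\le2^a/10^5$ and $2^a\le N$, we can pad $Y$ to a fixed length of at most

$$W+D+N2^{-a}DqW+DqW\le\delta N$$

bits. Let $V:=(\theta,v,\nu)$, extended by $h$ and $f$ in the hashed case. Then $g$ is independent of $V$, and $\kappa$ is uniform and independent of $(g,V,Y)$. Therefore

$$H\big(g(\kappa)\mid V,Y,\kappa\big)=\frac1N\sum_{\kappa'}H\big(g(\kappa')\mid V,Y\big)\ge\frac{H(g\mid V,Y)}N\ge1-\delta .$$

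The binary entropy of $0.44$ is less than $0.99$. By Fano's inequality, no function of $(V,Y,\kappa)$ equals $g(\kappa)$ with probability above $0.56$.

From $(V,Y,\kappa)$ we can reconstruct the record up to its label and simulate the mixer on it. We treat every cell not listed in $Y$ as initially blank. In the hashed case we simulate the modified experiment, which is possible because $(\theta,F,\omega)$ determines the familiar contexts. Our guess is the symbol that the simulated forecast favours.

By Lemmas 2 and 3, except with probability $4\delta$ every probed context is unfamiliar or belongs to $\mathcal B$. On this event every cell accessed has the correct initial contents, so the simulation is exact. Allowing a further $\delta$ for Lemma 4, the probability that the actual mixer assigns more than $1/2$ to the label is at most $0.56+5\delta<2/3$. In all other cases it loses at least one bit. □

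**Theorem 1.** *For every $K\ge1$ there are constants $c_K,C_K>0$ with the following property. Suppose that*

$$q\le\frac{c_K}{\log(DW)}\left(\frac D{\log(DWS)}\right)^{2K+1}.$$

*Then for every horizon $n$ and every $(q,W,S)$-mixer, possibly randomized, there is a $K$-skip source of depth at most $D$ with at most $(DW)^{C_K}$ leaves on which the mixer's expected regret is at least $\lfloor n/4D\rfloor$.*

*Proof.* We have $a=O(\log(DW))$ and $\beta=O(\log(DWS))$, so the hypothesis implies (2) when $c_K$ is small enough. Lemma 1 gives the bound on the number of leaves.

Fix the mixer's random choices other than $h$. Each retraining period of $4D$ steps contains at least three complete records. The source emits labels deterministically, so the term of (1) at a label is the mixer's expected loss there. By Lemma 5, these terms contribute at least one bit per period on average over $(\theta,g)$. All other terms are nonnegative. Finally, average over the mixer's random choices and select a pair $(\theta,g)$ that attains at least the average. □

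### 3.3. A Nearly Matching Algorithm

The lower bound leaves room to overshoot each endpoint slightly. The following algorithm uses that room. Its mixing rule is the specialist update of Freund et al. (1997).

**Theorem 2.** *For every $B\in[D]$ and horizon $n$ there is a direct $(q,W,S)$-mixer with $q=(\lceil D/B\rceil+1)^d$, $W=O(\log(nD))$ and $S=nq$ whose regret on every $x_{1:n}$, against every $s$-leaf $K$-skip source, is at most*

$$s\,2^{d(B-1)}\left(\log(2nq)+\tfrac12\log n+1\right).$$

*It uses one dictionary and never retrains.*

*Proof.* Divide the lags into $m=\lceil D/B\rceil$ consecutive groups of size at most $B$. The dictionary contains every context whose non-wildcard lags are exactly the groups indexed by

$$(0,i_0]\cup(i_1,i_2]\cup\dots\cup(i_{2K-1},i_{2K}]$$

for some $0\le i_0\le\dots\le i_{2K}\le m$. Its width is at most $q$.

Round the runs of a leaf's context outwards to group boundaries. This adds at most $d(B-1)$ lags. Filling them in all possible ways splits the leaf into at most $2^{d(B-1)}$ dictionary contexts. Doing so for every leaf gives a partition $\mathcal P$ of the windows, on each part of which the source has a single parameter.

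The cell of $c$ stores the counts of a KT estimator $\rho_c$ and a weight $w_c$. A blank cell represents zero counts and weight one. With sums taken over the matching contexts, the mixer forecasts and then updates each matching context by

$$\xi(x):=\frac{\sum_cw_c\rho_c(x)}{\sum_cw_c},\qquad w_c\leftarrow w_c\,\frac{\rho_c(x_t)}{\xi(x_t)} .$$

It also increments the counts, and rounds each new weight down with relative error at most $1/(2n)$.

An update never increases the total weight of the matching contexts. At most $nq$ contexts are ever visited, so every weight stays at most $nq$. Since $(1-1/(2n))^n\ge1/2$, the loss of $\xi$ on the steps matching $c$ exceeds that of $\rho_c$ by at most $\log(2nq)$. Adding the KT bound and summing over $c\in\mathcal P$ gives the stated regret.

KT probabilities are at least $1/(2n)$, so all weights lie in $[(2n)^{-n}/2,\,nq]$. Floating-point numbers of $O(\log(nD))$ bits therefore suffice. □

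Let $q^*(D,n)$ be the least $q$ for which some $(q,D^2,n^2)$-mixer has regret at most $\sqrt n$, on every $x_{1:n}$, against every $K$-skip source with at most $D^{3C_K}$ leaves. Here regret is averaged over the mixer's own randomness.

**Corollary 1.** *For every $K\ge1$ there are constants $c,C>0$ such that, whenever $C\log D\le\log n\le D$,*

$$\frac c{\log D}\left(\frac D{\log n}\right)^{2K+1}\le q^*(D,n)\le C\left(\frac D{\log n}\right)^{2K+1}.$$

*Proof.* For the lower bound apply Theorem 1, noting that $\log(DWS)=O(\log n)$ and $\lfloor n/4D\rfloor>\sqrt n$.

For the upper bound take $B=\lceil(\log n)/4d\rceil$ in Theorem 2. The regret is $O(D^{3C_K}n^{1/4}\log n)$. When $C$ is large enough this is at most $\sqrt n$, and the limits on $W$ and $S$ are met. □

## 4. Unrestricted Predictors

We now drop all assumptions about the predictor's structure, and reduce from a problem of Kühnemann et al. (2025). An instance consists of $k$ binary matrices with $L$ rows and $m=\omega(\log L)$ columns. A *solution* is a choice of one row from each matrix such that the coordinatewise product of the rows is zero. In a *null* instance the entries are independent Bernoulli$(p)$ bits, where $(1-p^k)^m=L^{-2k}$. A null instance has a solution with probability at most $L^{-k}$.

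Kühnemann et al. define a planted distribution whose instances always have a solution. They conjecture that, for fixed $k$ and $\varepsilon>0$, no algorithm distinguishes it from the null distribution with constant advantage in time $O(L^{k-\varepsilon})$.

**Theorem 3.** *Fix $K\ge1$, $A>0$ and $\varepsilon\in(0,1)$. Suppose that a deterministic word-RAM predictor, given $D$, takes worst-case time $O(D^{K-\varepsilon})$ per symbol. Suppose also that on all sequences of length $D$ its regret is at most $A\log D$ against all $K$-skip sources with at most $2^{14}(K+1)$ leaves.*

*Then for every $k>\max\{8K,\,2(A+K+1)\}$ and every dimension $m$ with $m=\omega(\log L)$ and $m=L^{o(1)}$, an algorithm running in time $L^{k-\varepsilon+o(1)}$ accepts all instances with a solution and rejects a null instance with probability $1-o(1)$. In particular, the conjecture fails.*

*Proof.* Encode an entry $b$ with a phase bit $\varphi$ as the block $110\varphi0b0$. A *query* is a choice of rows from the last $k-K$ matrices; let $y$ be their coordinatewise product. Its sequence $x$ lists all rows of the first $K$ matrices with phase $0$, and then $y$ with phase $1$. Let $D:=7(KL+1)m=L^{1+o(1)}$ be the length of $x$.

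Let $\mu_0$ be the law of $x$ for a fixed query on a null instance. Under $\mu_0$ the entries are independent, and those of $y$ are Bernoulli$(\pi)$ with $\pi:=p^{k-K}$.

For a choice of rows from the first $K$ matrices, let $J$ be the number of coordinates at which they all equal $1$. The algorithm first checks all $L^K$ choices, and accepts if any has $J<mp^K/2$. For large $L$ we have $mp^K\ge mp^k\ge k\ln L$. By a Chernoff bound, a null instance is accepted at this stage with probability at most $L^{K-k/8}=o(1)$.

Suppose that the instance passes this check, and that some such choice of rows completes the query to a solution. Define a source $\mu$ as follows.

- It reads the last 14 symbols, which determine its position in the block and the latest phase bit.
- It emits the framing symbols deterministically.
- It starts in phase $0$, and at each later block moves permanently to phase $1$ with probability $1/D$.
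- In phase $0$, entries are Bernoulli$(p)$.
- In phase $1$, it reads the $K$ lags at which coordinate $j$ of the chosen rows lies when $y_j$ is predicted. These lags do not depend on $j$. At the first $0$ it stops and emits a Bernoulli$(\pi)$ entry. If all are $1$, it emits $0$.

This is a $K$-skip source with at most $2^{14}(K+1)$ leaves, and

$$\frac{\mu(x)}{\mu_0(x)}\ge\frac{(1-\pi)^{-J}}{2D}\ge\frac{e^{mp^k/2}}{2D}\ge\frac{L^{k/2}}{2D}.$$

The regret guarantee of the predictor $\rho$ now gives $\rho(x)/\mu_0(x)\ge L^{k/2}/(2D^{A+1})\ge2L^K$ for large $L$.

The algorithm feeds the common prefix to the predictor once, in time $L^{K+1+o(1)}$. For each query it feeds the remaining $7m$ symbols, estimates $\log(\rho(x)/\mu_0(x))$ to within $1/4$, and undoes the predictor's memory writes. It flags the query if the estimate is at least $K\log L+1/2$. Each flagged query is checked exhaustively in time $O(L^Km)$, and the algorithm accepts if it finds a solution. Otherwise it rejects. Every query that extends to a solution is flagged.

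Since $\mathbb E_{\mu_0}[\rho/\mu_0]\le1$, a query on a null instance is flagged with probability at most $L^{-K}$. The expected running time on null instances is therefore

$$L^{K+1+o(1)}+L^{k-K}\cdot L^{K-\varepsilon+o(1)}=L^{k-\varepsilon+o(1)}.$$

Stop and accept if the time exceeds $\log L$ times this bound. By Markov's inequality, this affects a null instance with probability $o(1)$. □

## 5. Discussion

Theorem 1 has a sharp consequence for modest savings in the exponent. Consider a mixer of width $D^{2K+1-\varepsilon}$, with cells of size polynomial in $D$ and a table of size polynomial in $nD$. Its worst-case regret against trees of polynomial size is at least $\lfloor n/4D\rfloor$ up to horizons with $\log n$ of order $(D^{\varepsilon}/\log D)^{1/(2K+1)}$. This applies to randomly hashed tables as well, a natural form of the hashing that Bellemare et al. (2014) suggest for limiting memory.

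The theorem does not cover predictors that follow pointers stored in their table, choose among more dictionaries than the catalogue allows, or compute arbitrary addresses from the window. Some such restriction is needed, since the leaves of the hard source themselves form a dictionary of width one. For those predictors we prove only the conditional exponent $K$, and only for deterministic algorithms with worst-case time bounds. Our constants are also large, and the hard trees have $(DW)^{O(K^2)}$ leaves, so the results are asymptotic.

We know of no earlier lower bound on the cost of competing with skip trees. The closest work in method concerns non-adaptive data structures. Brody & Larsen (2015) prove polynomial bounds for dynamic problems, and Larsen et al. (2023) determine the cost of static dictionaries. Both allow arbitrary addresses. The static bound is at most linear in the length of the query, which here is $D$. Requiring addresses to come from contexts is what lets us reach a higher power of $D$ while granting free retraining.

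Brown et al. (2022) use mixtures of subpopulations with hidden fixed bits, similar to our types and templates, to bound the memory of streaming learners. Sharan et al. (2018) and Han et al. (2024) give conditional hardness results for predicting hidden Markov models. Theorem 3 follows the learning-to-refutation approach of Daniely et al. (2014). It spreads one preprocessing step over many queries, as is standard for online orthogonal vectors (see Gajulapalli et al., 2026).

## 6. Conclusion

Among non-adaptive context mixers, and in the parameter range of Corollary 1, learning $K$-skip trees takes $(D/\log n)^{2K+1}$ lookups per symbol, up to a factor $O(\log D)$. At polynomial horizons in that range, no such predictor improves on the lookup count of SkipCTS by more than a polylogarithmic factor. A larger saving requires a different way of choosing which contexts to consult.
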